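# Bandwidth Gain from Computing Unrequested Tasks in Wireless Multicast Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mobile edge computing (MEC) system of Sun, Chen, Tao and Liu, in which a server multicasts inputs or outputs of $F$ tasks to devices with limited cache size, CPU speed and average energy. Existing policies are *request-only*: a device computes only the task it has requested. We determine the worst-case price of this restriction for divisible black-box tasks and independent, device-dependent requests, allowing arbitrary coding. A device can store several libraries on top of each other and separate them by computing tasks it did not request. For every output-to-input ratio above one, there are systems in which this saves a bandwidth factor $\Omega(\sqrt F)$ over all request-only policies. We also prove a matching converse. Give request-only policies $\rho$ times the cache and $\sigma$ times the computing resources, where $\rho,\sigma>1$ are fixed and $\rho$ is not an integer. The largest possible gain is then $\Theta(F^{1/(2\lfloor\rho\rfloor)})$. If the tasks have at most $J$ distinct computation loads, the same law holds for $\rho<J+1$, and the gain is bounded for $\rho>J+1$.

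## I. Introduction

### A. Motivation

In services such as virtual reality, the output of a task is longer than its input. A device can therefore replace transmission by computing as well as by caching. Sun, Chen, Tao and Liu [1] asked how much bandwidth these two resources save on a multicast link. They optimized over four routes: reading a cached output, computing from a cached input, computing from a downloaded input, and downloading the output. Coded caching was later added to these routes [2].

In all these designs, the processor serves only to turn the requested input into the requested output. Whether they approach the limit of the system depends on whether it has any other use. To decide this, one needs a converse that covers arbitrary codes and arbitrary computation at the devices.

### B. Contribution

Let $B^*$ be the minimum average bandwidth over all policies. Let $B_{\rm req}(\rho,\sigma)$ be the minimum over request-only policies when caches are multiplied by $\rho$, and CPU speeds and average cycle budgets by $\sigma$. Tasks are divisible black boxes with output-to-input ratio $\alpha$. We answer three questions.

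1) **Can computing an unrequested task save bandwidth?**

It can, by an unbounded factor. Suppose that all devices share one large, rarely requested task. Each of $\Delta$ communities also has $\Delta$ small tasks, whose outputs together are as long as the large input. A device caches the XOR of these two strings, together with the inputs of its small tasks.

To read one small output, it needs only a $1/\Delta$ segment of the large input. Coded caching supplies such segments to all communities at once, using little extra cache. To read the large input, the device computes all its small tasks and removes them from the XOR. This is rare, so it costs little average energy.

For every fixed $\alpha>1$, this gives systems with $B_{\rm req}(1,1)=\Omega(\sqrt F)\,B^*$, even with equal loads and identical hardware. Theorem 1 extends the construction to any number of layers.

2) **How large can the gain be?**

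For fixed $\sigma>1$ and noninteger $\rho>1$, Theorem 3 shows that

$$\sup_{\text{systems with at most }F\text{ tasks}}\frac{B_{\rm req}(\rho,\sigma)}{B^*}=\Theta\!\left(F^{1/(2\lfloor\rho\rfloor)}\right).$$

The upper bound holds for any number of devices and any task sizes, loads, popularities, caches, processors and channel gains. The layered construction is therefore extremal up to a constant factor.

3) **When are request-only policies order-optimal?**

If the loads take at most $J$ values, then any $\rho>J+1$ and $\sigma>1$ suffice for a constant-factor bandwidth. The threshold $J+1$ cannot be lowered uniformly in $\alpha$. For $\alpha\le1$, any $\rho,\sigma>1$ suffice.

### C. Related Works

*Communications and Caching Model.* Coded caching, including the storage of XORs of files, originates in [4]. We use the delivery scheme of [5] as a component. Converses are known for arbitrary common popularity [6], unequal file sizes [7], two fully heterogeneous users and files [8], and structured user profiles [9]. Brunero and Elia [10] showed that *caching* files one never requests can yield unbounded gains. Here both competitors may cache anything, and only their computing differs.

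*Communications and Computing Model.* The idea of computing redundant values to cancel terms of an XOR comes from coded distributed computing [11]. There the XORs are transmitted, whereas here they are stored.

*Communications, Computing and Caching Model.* The closest works are [1] and [2]. A single-device variant with locally generated inputs appears in [3]. Each optimizes within a prescribed family of request-only policies.

Our converse builds on the successive-decoding inequalities of [12], [13] and on compression arguments for random oracles [14]. The threshold integration in Appendix B is related to arguments comparing discrepancy with singular values [15].

Section II gives the model and Section III a general converse. Section IV constructs the two policies, Section V derives the gain, and Section VI concludes.

## II. System Model

The parameters are those of [1], but placement, delivery and computing are unrestricted.

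### A. Task and Request Models

There are $K$ devices and $F$ tasks. Task $f$ has input size $I_f>0$, load $w_f>0$ in cycles per input bit, and output size $O_f=\alpha I_f$. Sizes and $\alpha$ are rational. Device $k$ requests task $A_k$, with $\Pr(A_k=f)=P_{k,f}$. Requests are independent of each other and of the data, and must be served within time $\tau$.

Data and cycles are normalized by a scale $\ell$, so that size $x$ means $x\ell$ bits. We let $\ell\to\infty$ along values for which all lengths are integers.

Tasks are *divisible*: a policy fixes an integer $n\ge1$, and each task consists of $n$ equal blocks. Block $b$ of task $f$ has a uniform input $X_{f,b}$ of size $I_f/n$ and an output

$$Y_{f,b}=g_{f,b}(X_{f,b})$$

of size $O_f/n$. Tasks are also *black boxes*: each $g_{f,b}$ is a uniformly random function. All inputs and functions are independent, and the server knows them all.

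### B. Caching and Computing Models

Before the requests arrive, device $k$ stores an arbitrary function $Z_k$ of the inputs and the task functions, of size at most $C_k$.

After the requests arrive, it may evaluate any $g_{f,b}$ at adaptively chosen arguments. Each evaluation costs $I_fw_f/n$ cycles. Other operations, including decoding, are free. The device runs at $\varphi_k$ cycles per second, and its expected number of cycles is at most $Q_k$. This is the average energy constraint of [1], with $Q_k=\bar E_k/(\mu\varphi_k^2)$ for energy budget $\bar E_k$ and hardware constant $\mu$.

### C. Service Mechanism

The request state $\mathbf A=(A_k)_k$ is known to everyone. By time $\tau$, device $k$ must produce the whole output of task $A_k$, with error probability tending to zero as $\ell\to\infty$.

A policy is **request-only** if device $k$ evaluates only the functions $g_{A_k,b}$. Its caches and messages may still be coded arbitrarily, and its computing may depend on all requests.

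### D. Multicast Transmission Model

Device $k$ has spectral efficiency $\eta_k>0$. Messages are arbitrary functions of the server's data and $\mathbf A$. Their sizes and transmission parameters depend only on $\mathbf A$. A message of size $x$, sent at efficiency $\eta$ during $[0,t]$ with $t\le\tau$, occupies bandwidth $x/(t\eta)$. It reaches every device with $\eta_k\ge\eta$ at time $t$. The bandwidth of a policy is the limit superior of its expected total bandwidth.

**Lemma 1** (Coded Delivery [5]). *Let a set $U$ of devices share a library of strings of size $x$ each, and let $q\in(0,1]$ be rational. Each device can store a fraction $q$ of every string so that, whenever each asks for at most one string, a message of size at most $x/q$ serves them all.*

*Proof.* Split each string into parts indexed by $V\subseteq U$, of size $xq^{|V|}(1-q)^{|U|-|V|}$. Store part $V$ at the devices in $V$. For each nonempty $V$, send the XOR, over requesting $k\in V$, of part $V\setminus\{k\}$ of the string wanted by $k$. Each such $k$ knows all the other terms. The total size is at most $x(1-q)/q$. ∎

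## III. Problem Formulation and Analysis

Let $B^*$ be the infimum bandwidth over all policies. Let $B_{\rm req}(\rho,\sigma)$ be the infimum over request-only policies with resources $(\rho C_k,\sigma\varphi_k,\sigma Q_k)$. In the energy model of [1], this multiplies $\bar E_k$ by $\sigma^3$.

**Problem 1** (Gain from Unrequested Computing). *Find the least $G=G(F,J;\rho,\sigma)$ such that $B_{\rm req}(\rho,\sigma)\le G\,B^*$ in every system with at most $F$ tasks and at most $J$ distinct loads. The value $J=\infty$ is allowed.*

### A. Heads and Tails

Call the first $\ell\min\{I_f,O_f\}/n$ bits of $Y_{f,b}$ its *head* and the rest its *tail*. The heads of task $f$ together form its *head item*. If $\alpha>1$, its tails form its *tail item*. Informally, computing can supply a tail, but only to a device that already holds an input as long as the head.

Let $\mathcal I$ be the set of items, so $|\mathcal I|\le2F$. Item $i$ has content $W_i$, size $L_i$ and task $f(i)$. Its *price* is $w_{f(i)}$ if it is a tail item and $\infty$ if it is a head item.

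Fix a policy of finite bandwidth and a set $\mathcal K'$ of devices. Let $R$ be the expected total size of the messages that reach at least one device of $\mathcal K'$. Put

$$\beta_{k,f}=\frac{\mathbb E[\text{cycles spent by }k\mid A_k=f]}{I_fw_f},$$

with $\beta_{k,f}=0$ if $P_{k,f}=0$. Cycles spent on all tasks are counted, so $\beta_{k,f}$ may exceed one. We pass to a subsequence of $\ell$ along which these quantities converge for every $\mathcal K'$, and use the same symbols for the limits. Then

$$\beta_{k,f}I_fw_f\le\tau\varphi_k,\qquad \sum_fP_{k,f}\beta_{k,f}I_fw_f\le Q_k.\tag{1}$$

Set $s_{k,i}=\beta_{k,f(i)}L_i$ for tail items and $s_{k,i}=0$ for head items.

### B. A Converse for Arbitrary Policies

An ordering of the items is *admissible* if either

- prices are nondecreasing along it, or
- the policy is request-only and each tail item precedes the head item of the same task.

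The difference between these two conditions is the source of the gain.

**Lemma 2** (Converse). *Fix an admissible ordering. Let $z_{k,i}\ge0$, for $k\in\mathcal K'$, satisfy $\sum_{i:f(i)=f}z_{k,i}\le P_{k,f}$, and put $\bar z_i=\sum_kz_{k,i}$. Then*

$$R\ge\sum_{k,i}z_{k,i}\big[(1-\bar z_i)L_i-s_{k,i}\big]-\sum_kC_k\max_iz_{k,i}-\min\{\Psi_1,\Psi_2\},\tag{2}$$

*where*

$$\Psi_1=\sum_kC_k\max_i\Big(\bar z_i\sum_{i'<i}z_{k,i'}\Big),\qquad \Psi_2=\Big(\sum_i\bar z_i\Big)\Big(\sum_i\bar z_iL_i\Big).$$

The proof is in Appendix A.

## IV. Policy Design

### A. Policy Design with Unrequested Computing

**Theorem 1** (Layered Caching). *Let $m\ge1$ be an integer, and let $\alpha>1$ and $\rho,\sigma\ge1$ satisfy*

$$\rho(1+m/\alpha)<m+1.$$

*There is $c=c(m,\alpha,\rho)>0$ with the following property. For every integer $\Delta\ge2$, some system with ratio $\alpha$, at most $2\Delta^{2m}$ tasks and at most $m$ distinct loads has $B_{\rm req}(\rho,\sigma)>0$ and*

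$$B_{\rm req}(\rho,\sigma)\ge c\,\Delta\,B^*.$$

*Its devices differ only in their request probabilities.*

*Proof.* Define

$$\xi=\frac{m+1-\rho(1+m/\alpha)}4,\qquad q=\frac1{\lceil\rho m/\xi\rceil},\qquad \pi=\frac{\xi}{\sigma(\alpha\Delta+m^2\Delta^m)}.$$

Note that $0<\xi\le m/4$ and $\pi<1$. Let $p_0,\dots,p_m$ be the probability vector with $p_{j-1}=\pi p_j$.

*The system.* Take a complete $\Delta$-ary tree with levels $0,\dots,m$.

- Each node at level $j\ge1$ owns $\Delta^j$ tasks of output size $\Delta^{-j}$ and load $w^{(j)}=\alpha\Delta^j/p_j$.
- The root owns one task of input size $1$ and load $w^{(1)}$.

There are $\sum_j\Delta^{2j}\le2\Delta^{2m}$ tasks. Place $\lceil1/p_0\rceil$ devices at each leaf. A device whose path from the root is $v_0,\dots,v_m$ requests a uniformly chosen task of $v_j$ with probability $p_j$. All devices have

$$\eta_k=1,\qquad C_k=C=1+m/\alpha+mq,\qquad Q_k=\xi/\sigma.$$

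Their common CPU speed is large enough to compute all tasks within time $\tau$.

*Placement.* Take $n=1$. For a nonroot node $v$, let $D_v$ be the concatenation of its outputs. For the root, let $D_v$ be its input. All these strings have size $1$. Along each path, put

$$E_{v_j}=D_{v_0}\oplus\cdots\oplus D_{v_j}.$$

A device stores $E_{v_m}$ and the inputs of all tasks of $v_1,\dots,v_m$, which takes $1+m/\alpha$.

In addition, for $1\le j\le m$ and each node $v$ at level $j-1$, cut $E_v$ into $\Delta^j$ equal segments. Apply the placement of Lemma 1, with fraction $q$, to these segments and the devices below $v$. This takes a further $mq$ per device.

*Delivery.* A device requesting a task at level $j$ computes all tasks of $v_{j+1},\dots,v_m$ from their cached inputs. Removing their outputs from $E_{v_m}$ leaves $E_{v_j}$.

If $j=0$, this is the input of the requested task, which the device then computes. If $j\ge1$, the requested output is one segment of $E_{v_j}\oplus E_{v_{j-1}}$. The device obtains the corresponding segment of $E_{v_{j-1}}$ through Lemma 1.

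There are $\Delta^{j-1}$ nodes at level $j-1$, and each needs a message of size at most $\Delta^{-j}/q$. No evaluation waits for a message, so transmission can last for time $\tau$. The expected number of cycles is

$$p_0w^{(1)}+\sum_{0\le j<j'\le m}\frac{p_jw^{(j')}}\alpha\le\pi(\alpha\Delta+m^2\Delta^m)=Q_k.$$

The policy is thus feasible, and

$$B^*\le\frac{m}{q\Delta\tau}.\tag{3}$$

*Request-only policies.* Fix such a policy with the enlarged resources. Its cache size is $\rho C\le m+1-3\xi$, and its cycle budget is $\xi$. Order the items by level, with each tail item before its head item. Let $\theta=\xi/(5(m+1))\le1/20$.

Set $z_{k,i}=\theta/K$ for all items of the tasks that $k$ can request, except the tail item of the root task. Set all other entries to zero. Lemma 2 applies because $2\theta/K\le p_0\Delta^{-m}$. The selected items of each device have total size $m+1$.

For an item $i$ at level $j$,

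$$\bar z_i\le\theta\Delta^{-j},\qquad \sum_{i'<i}z_{k,i'}\le\frac{4\theta\Delta^j}K.$$

Hence $\Psi_1\le4\theta^2\rho C$. A nonroot task that $k$ can request satisfies $P_{k,f}I_fw_f=O_f$. By (1), the values $s_{k,i}$ of the selected items of device $k$ therefore sum to at most $\xi$. Now (2) gives

$$\frac R\theta\ge(1-\theta)(m+1)-\xi-(1+4\theta)\rho C\ge2\xi-5\theta(m+1)=\xi.$$

Thus $B_{\rm req}(\rho,\sigma)\ge\theta\xi/\tau$. Together with (3), this proves the theorem with $c=\theta\xi q/m$. ∎

### B. Request-Only Policy Design

We now convert an arbitrary policy into a request-only one. For a set $\mathcal K'$ of devices, a *plan* delivers coded pieces of items through four routes:

- **Route 1: Local caching.** Device $k$ stores an amount $x^1_{k,i}$ of item $i$.
- **Route 2: Unicast.** It receives an amount $x^2_{k,i}$ when it requests $f(i)$.
- **Route 3: Multicast.** All devices receive an amount $x^3_i$ of item $i$.
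- **Route 4: Coded delivery.** For $U\subseteq\mathcal K'$, $S\subseteq\mathcal I$ and $\gamma\in\{1,\dots,2K\}$, Lemma 1 is applied to the devices in $U$ and to pieces of size $x^4_{U,S,\gamma}$ of the items in $S$, with nominal caching fraction $1/\gamma$.

**Problem 2** (Plan Optimization). *Given real needs $d_{k,i}$ and cache sizes $C'_k\ge0$, minimize over $x\ge0$ the cost*

$$\sum_{k,i}P_{k,f(i)}x^2_{k,i}+\sum_ix^3_i+\sum_{U,S,\gamma}\gamma\,x^4_{U,S,\gamma}$$

*subject to, for all $k\in\mathcal K'$ and $i\in\mathcal I$,*

$$x^1_{k,i}+x^2_{k,i}+x^3_i+\sum_{U\ni k,\,S\ni i,\,\gamma}x^4_{U,S,\gamma}\ge d_{k,i},$$

$$\sum_ix^1_{k,i}+\sum_{U\ni k,\,S,\,\gamma}\frac{|S|}\gamma x^4_{U,S,\gamma}\le C'_k.$$

The next lemma is the main step of the upper bound.

**Lemma 3** (From Policies to Plans). *Fix any policy and set $\mathcal K'$, with $R$ and $s$ as in Section III. Let $0<\delta<1$, let $m\ge1$ be an integer, and take*

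$$d_{k,i}=(1-2\delta)L_i-s_{k,i},\qquad C'_k=(1+\delta)mC_k.$$

*The value of Problem 2 is at most $21\delta^{-3}NR$, where $N=6m^2F^{1/(2m)}$. If the items have at most $m$ distinct prices, this also holds with $N=m$.*

The proof, in Appendix B, splits a dual solution into parts to which Lemma 2 applies. Each device appears in at most $m$ parts, so its cache is charged at most $m$ times.

**Theorem 2** (Request-Only Simulation). *There is an absolute constant $c_0$ such that the following hold in every system, for $0<\varepsilon\le1$ and $\sigma\ge(1+\varepsilon)^2$.*

*(i) If $m\ge1$ is an integer and $\rho\ge(1+\varepsilon)^2m$, then*

$$B_{\rm req}(\rho,\sigma)\le c_0\,\varepsilon^{-9}m^2F^{1/(2m)}B^*.$$

*(ii) If the loads take at most $J$ values and $\rho\ge(1+\varepsilon)^2(J+1)$, then*

$$B_{\rm req}(\rho,\sigma)\le c_0\,\varepsilon^{-9}(J+1)B^*.$$

*For $\alpha\le1$, part (ii) holds with $J=0$, whatever the loads.*

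The proof is in Appendix C.

## V. Bandwidth Gain Analysis

**Theorem 3** (Bandwidth Gain from Unrequested Computing). *Fix $\sigma>1$, a noninteger $\rho>1$, and $J\in\{1,2,\dots,\infty\}$. As $F\to\infty$,*

$$G(F,J;\rho,\sigma)=\begin{cases}\Theta\!\left(F^{1/(2\lfloor\rho\rfloor)}\right),&\rho<J+1,\\[2pt] O(1),&\rho>J+1.\end{cases}$$

*The implied constants depend only on $\rho$ and $\sigma$.*

*Proof.* Let $m=\lfloor\rho\rfloor$, and choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2\le\min\{\sigma,\rho/m\}$. Theorem 2(i) gives the first upper bound. If $\rho>J+1$, then $J+1\le m$, and Theorem 2(ii) gives the second.

If $\rho<J+1$, then $m\le J$. Choose an integer $\alpha$ so large that $\rho(1+m/\alpha)<m+1$. Theorem 1 with $\Delta=\lfloor(F/2)^{1/(2m)}\rfloor$ gives the lower bound. ∎

**Table I.** Worst-case gain for fixed $\sigma>1$.

| Cache factor | Equal loads | Two loads | Arbitrary loads |
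|---|---|---|---|
| $1<\rho<2$ | $\Theta(F^{1/2})$ | $\Theta(F^{1/2})$ | $\Theta(F^{1/2})$ |
| $2<\rho<3$ | $O(1)$ | $\Theta(F^{1/4})$ | $\Theta(F^{1/4})$ |
| $3<\rho<4$ | $O(1)$ | $O(1)$ | $\Theta(F^{1/6})$ |

**Remark 1** ($\alpha\le1$). Among the four routes of [1], local computing is useless when $\alpha\le1$. The policy built in Appendix C makes no evaluations in this case. Thus, against arbitrary policies, giving up computing costs at most a constant bandwidth factor once the caches grow by any fixed percentage.

**Remark 2** ($\alpha>1$). Theorem 1 with $m=1$ gives a gain $\Omega(\sqrt F)$ whenever $1\le\rho<2\alpha/(\alpha+1)$. This includes equal resources for every $\alpha>1$. For arbitrary loads and ratios, no fixed enlargement of the devices reduces the gain below a power of $F$. Enlarging the caches by $O(\log F)$ reduces it to $O(\log^2F)$, by Theorem 2(i).

**Remark 3** (Scope). The law is a worst case over systems. The extremal systems use many devices, device-dependent popularity, unequal task sizes, and bursts of computing that an average energy constraint permits. For integer $\rho\le J$, the lower bound $\Omega(F^{1/(2\rho)})$ still holds, but we do not prove a matching upper bound.

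## VI. Conclusion

Computing unrequested tasks lets a device use the same cache space several times. For divisible black-box tasks and a fixed computing factor $\sigma>1$, we have shown that:

- the worst-case bandwidth gain over request-only policies with a noninteger cache factor $\rho>1$ has order $F^{1/(2\lfloor\rho\rfloor)}$;
- with at most $J$ distinct loads, this gain changes from polynomial to bounded as $\rho$ crosses $J+1$.

The exact order at integer $\rho$ remains open.

## Appendix A: Proof of Lemma 2

*Step 1: Independent items.* Draw all $X_{f,b}$, all $Y_{f,b}$ and auxiliary random functions $g'_{f,b}$ independently and uniformly. Let $g_{f,b}$ equal $Y_{f,b}$ at $X_{f,b}$ and agree with $g'_{f,b}$ elsewhere. This reproduces the distribution of Section II.

Let $\Omega$ consist of

- all functions $g'_{f,b}$;
- for each block, the XOR of its head with the input prefix of the same length;
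- the remaining input bits, if $\alpha<1$.

The items are uniform, mutually independent and independent of $\Omega$. Below, all entropies are conditioned on $\Omega$ and divided by $\ell$.

*Step 2: What computing supplies.* Let $T_{\mathbf a}$ be the messages that reach $\mathcal K'$ in state $\mathbf a$. For $a_k=f(i)$, put

$$h_{k,i}(\mathbf a)=H(W_i\mid T_{\mathbf a},Z_k,W_{<i}).$$

We claim that, whenever $P_{k,f(i)}>0$,

$$\mathbb E[h_{k,i}(\mathbf A)\mid A_k=f(i)]\le s_{k,i}+o(1).\tag{4}$$

Call an evaluation of $g_{f,b}$ a *hit* if its argument is $X_{f,b}$. For each evaluation by device $k$, record one bit saying whether it is a hit. After a hit, also record the tail of that block, unless it is contained in $W_{<i}$.

Given $(\Omega,T_{\mathbf a},Z_k,W_{<i})$, this record allows us to replay the device. A non-hit is answered by $g'$. On a hit, the argument and $\Omega$ determine the head, and the tail is known or recorded. The replay determines when the record ends, so the possible records form a prefix-free set. By Fano's inequality, $h_{k,i}(\mathbf a)$ is at most the expected size of the record plus $o(1)$.

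The deadline bounds the number of evaluations independently of $\ell$, so the indicator bits contribute $o(1)$. If $i$ is a head item, admissibility implies that no tail is recorded.

Suppose that $i$ is the tail item of task $f$. By admissibility, each recorded tail belongs to a task $f'$ with $w_{f'}\ge w_f$. It has size $(\alpha-1)I_{f'}/n$ and costs $I_{f'}w_{f'}/n$ cycles. The recorded size per cycle is thus at most $(\alpha-1)/w_f$. Multiplying by the expected number of cycles $\beta_{k,f}I_fw_f$ proves (4).

*Step 3: Random marks.* Each device $k\in\mathcal K'$ independently chooses a mark $M_k$. Given $A_k=f$, it chooses item $i$ of task $f$ with probability $z_{k,i}/P_{k,f}$, and otherwise chooses $\infty$. The marks are independent, and $\Pr(M_k=i)=z_{k,i}$.

Number the items in the given order, and put $U_i=\{k:M_k<i\}$. Write $Z_U=(Z_k)_{k\in U}$. For fixed requests and marks, the sets $U_i$ increase with $i$, so telescoping gives

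$$H(T_{\mathbf a})\ge\sum_iI(T_{\mathbf a};W_i\mid W_{<i},Z_{U_{i+1}}).\tag{5}$$

If $k$ is the only device with mark $i$, then term $i$ is at least

$$L_i-u_{k,i}-v_{k,i}-h_{k,i}(\mathbf a),$$

where

$$u_{k,i}=I(W_i;Z_k\mid W_{<i},Z_{U_i\setminus\{k\}}),\qquad v_{k,i}=I(W_i;Z_{U_i\setminus\{k\}}\mid W_{<i}).$$

This event has probability at least $z_{k,i}(1-\bar z_i)$. Discard the other terms of (5), and subtract the three nonnegative losses on the larger event $\{M_k=i\}$. Neither $u_{k,i}$ nor $v_{k,i}$ depends on $M_k$. Averaging and using (4), we obtain

$$R\ge\sum_{k,i}z_{k,i}\big[(1-\bar z_i)L_i-s_{k,i}-\mathbb Eu_{k,i}-\mathbb Ev_{k,i}\big]-o(1).\tag{6}$$

*Step 4: The cache terms.* Telescoping gives $\sum_iu_{k,i}\le H(Z_k)\le C_k$. The $u$-terms in (6) therefore total at most $\sum_kC_k\max_iz_{k,i}$. The $v$-terms total at most

$$\sum_i\bar z_i\,\mathbb E\,I(W_i;Z_{U_i}\mid W_{<i}).\tag{7}$$

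The mutual information in (7) is at most $L_i\mathbf 1(U_i\ne\emptyset)$. By the union bound, (7) is at most $\Psi_2$.

Alternatively, expand this mutual information as $\sum_k\mathbf 1(M_k<i)\,u'_{k,i}$, where

$$u'_{k,i}=I(W_i;Z_k\mid W_{<i},Z_{U_i\cap\{1,\dots,k-1\}}).$$

Again $u'_{k,i}$ does not depend on $M_k$, and $\sum_iu'_{k,i}\le C_k$. Hence (7) equals

$$\sum_{k,i}\bar z_i\Big(\sum_{i'<i}z_{k,i'}\Big)\mathbb Eu'_{k,i}\le\Psi_1.$$

Letting $\ell\to\infty$ proves (2). ∎

## Appendix B: Proof of Lemma 3

*Step 1: The dual.* Problem 2 is feasible by Route 2, and its cost is nonnegative. By linear programming duality, its value is the maximum of

$$\sum_{k,i}y_{k,i}d_{k,i}-\sum_k\lambda_kC'_k\tag{8}$$

over $y,\lambda\ge0$ satisfying

$$y_{k,i}\le\lambda_k,\qquad y_{k,i}\le P_{k,f(i)},\qquad c_i:=\sum_ky_{k,i}\le1,$$

$$y(U\times S)\le\gamma+\frac{\lambda(U)|S|}\gamma\quad\text{for all }U,S,\gamma.$$

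Here a set as an argument denotes summation over that set. Fix such a pair $(y,\lambda)$. Devices with $\lambda_k=0$ have zero rows and may be omitted. We have

$$y(U\times S)\le3\sqrt{\lambda(U)|S|}.\tag{9}$$

To see this, let $a=\lambda(U)|S|$. If $a\le1$, use $y_{k,i}\le\lambda_k$. If $1<\sqrt a\le2K$, take $\gamma=\lceil\sqrt a\rceil$. If $\sqrt a>2K$, use the fact that the entries of $y$ sum to at most $2K$.

*Step 2: Removing a small part of $y$.* Put $\Gamma=21/\delta^2$ and

$$t_{k,i}=\frac1{\lambda_k}\sum_{i':L_{i'}\ge L_i}y_{k,i'}.$$

For every nonempty set $S$ of items, considering its smallest item shows that

$$\sum_{i\in S}y_{k,i}\le\lambda_k\max_{i\in S}t_{k,i}.\tag{10}$$

Call $(k,i)$ *good* if $t_{k,i}c_i\le\Gamma$, and *bad* otherwise. We show that

$$\sum_{(k,i)\text{ bad}}y_{k,i}L_i\le\delta\sum_{k,i}y_{k,i}L_i.\tag{11}$$

Fix $x\ge0$, and consider only items with $L_i>x$. Let $\lambda_kr_k$ be the sum of row $k$ over these items, and let $Y=\sum_k\lambda_kr_k$. For $a>0$, define

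$$U_a=\{k:r_k>a\},\qquad S_a=\{i:L_i>x,\ \delta^2c_i>1/a\}.$$

With $\ln^+=\max\{\ln,0\}$, inequality (9) and Cauchy–Schwarz give

$$\begin{aligned}\sum_{k,\,i:L_i>x}y_{k,i}\ln^+(\delta^2r_kc_i)&=\int_0^\infty y(U_a\times S_a)\frac{da}a\\&\le3\Big(\int_0^\infty\lambda(U_a)\,da\Big)^{1/2}\Big(\int_0^\infty|S_a|\frac{da}{a^2}\Big)^{1/2}\\&=3\sqrt{Y\cdot\delta^2Y}=3\delta Y.\end{aligned}$$

If $L_i>x$, then $t_{k,i}\le r_k$. For a bad pair, the logarithm therefore exceeds $\ln21>3$. So the bad pairs with $L_i>x$ carry mass at most $\delta Y$. Integrating over $x$ proves (11).

*Step 3: Parts of the good pairs.* Order the items by nondecreasing price, breaking ties by nonincreasing $c_i$. This ordering is admissible for every policy.

Let $\tilde y$ be the restriction of $y$ to a set of good pairs, which we call a *part*, and let $\tilde c_i$ be its column sums. Say that the part has *width* $\Delta\ge1$ if at least one of the following holds:

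- (a) $\tilde c_i\sum_{i'<i}\tilde y_{k,i'}\le\Gamma\Delta\lambda_k$ for all $k$ and $i$;
- (b) $\sum_{k,i}\tilde y_{k,i}\le18\Delta$.

Apply Lemma 2 to $z=\theta\tilde y/\Delta$ with $\theta=\delta^3/21$. Its hypothesis holds because $2\theta\le1$. Also $\bar z_i\le\theta$ and $z_{k,i}\le\theta\lambda_k/\Delta$.

Let $V$ be the set of devices occurring in the part. Case (a) gives $\Psi_1\le(\theta/\Delta)\delta\sum_{k\in V}\lambda_kC_k$. Case (b) gives $\Psi_2\le18\theta\sum_{k,i}z_{k,i}L_i$. Since $19\theta\le\delta$, in both cases

$$\frac\Delta\theta R\ge\sum_{k,i}\tilde y_{k,i}\big[(1-\delta)L_i-s_{k,i}\big]-(1+\delta)\sum_{k\in V}\lambda_kC_k.\tag{12}$$

Suppose that the good pairs are partitioned into parts of total width at most $N$, with every device in at most $m$ parts. Sum (12) over the parts, and use (11), $s\ge0$ and $(1-\delta)^2\ge1-2\delta$. This bounds (8) by $NR/\theta$, as required. It remains to construct the partitions.

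*Step 4: At most $m$ prices.* Take one part for each price. Fix $k$ and an item $i$ of that price. Every earlier good pair $(k,i')$ in the part satisfies

$$t_{k,i'}c_i\le t_{k,i'}c_{i'}\le\Gamma.$$

By (10), condition (a) holds with $\Delta=1$. Hence $N=m$ is valid.

*Step 5: Arbitrary prices.* Put $\kappa=\sqrt{|\mathcal I|}$ and $t_k=\lambda_k^{-1}\sum_iy_{k,i}$. Then $t_{k,i}\le t_k\le\kappa^2$.

Let $T_\nu=2^\nu\kappa$. Give device $k$ type $0$ if $t_k\le T_0$, and type $\nu\ge1$ if $T_\nu/2<t_k\le T_\nu$. For each type that occurs, define

$$\Delta_\nu=(2\kappa/2^\nu)^{1/m}\ge1.$$

Split the good pairs of the devices of type $\nu$ into $m$ parts. Part $j<m$ consists of those with

$$T_\nu\Delta_\nu^{-j}<t_{k,i}\le T_\nu\Delta_\nu^{1-j},$$

and part $m$ consists of those with $t_{k,i}\le T_\nu\Delta_\nu^{1-m}$. By (10), row $k$ of part $j$ has sum at most $\lambda_kT_\nu\Delta_\nu^{1-j}$. Each part has width $\Delta_\nu$, as follows.

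- If $j<m$, goodness bounds every column sum of the part by $\Gamma\Delta_\nu^j/T_\nu$. Thus (a) holds.
- If $j=m$ and $\nu=0$, row $k$ has sum at most $\lambda_k\Delta_0/2$, and column sums are at most $1$. Thus (a) holds.
- If $j=m$ and $\nu\ge1$, let $U$ be the set of devices of type $\nu$. By (9), $\lambda(U)T_\nu/2\le3\kappa\sqrt{\lambda(U)}$. Hence $\lambda(U)T_\nu\le36\kappa/2^\nu=18\Delta_\nu^m$. The part has total mass at most $\lambda(U)T_\nu\Delta_\nu^{1-m}\le18\Delta_\nu$. Thus (b) holds.

Every device occurs in at most $m$ parts. Since $1-2^{-1/m}\ge1/(2m)$ and $\kappa^2\le2F$, the total width is

$$m\sum_\nu\Delta_\nu\le\frac{m(2\kappa)^{1/m}}{1-2^{-1/m}}\le2m^2(8F)^{1/(2m)}\le6m^2F^{1/(2m)}.\qquad∎$$

## Appendix C: Proof of Theorem 2

Fix any policy of finite bandwidth $B$. For part (i), put $N=6m^2F^{1/(2m)}$. For part (ii), put $m=N=J+1$. This is allowed in Lemma 3 because there are at most $J+1$ prices, and only one if $\alpha\le1$. The new policy uses $n=\lceil10/\varepsilon^2\rceil$ blocks. Put $\delta=1/n$.

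*Step 1: Channel classes.* For $h\in\mathbb Z$, let $\mathcal K_h=\{k:2^{-h}\le\eta_k<2^{1-h}\}$. Let $R_h$ be the quantity $R$ for $\mathcal K'=\mathcal K_h$. A message of efficiency $\eta$ reaches this class only if $2^h<2/\eta$. The powers of two satisfying this inequality sum to less than $4/\eta$. Therefore

$$\sum_h2^hR_h\le4\tau B.\tag{13}$$

For each nonempty class, take the plan given by Lemma 3 and multiply it by $1+\varepsilon$. It uses cache at most $(1+\varepsilon)^2mC_k\le\rho C_k$ and has cost at most $42n^3NR_h$.

*Step 2: Computing decisions.* When it requests $f$, device $k$ will compute the first $n_{k,f}$ blocks of that task. If $\alpha\le1$, take $n_{k,f}=0$. Otherwise take

$$n_{k,f}=\begin{cases}n,&\beta_{k,f}\ge1/(1+\varepsilon),\\ \lfloor n\beta_{k,f}\rfloor,&\text{otherwise}.\end{cases}$$

Then $n_{k,f}/n\le(1+\varepsilon)\beta_{k,f}$. By (1), the average budget $\sigma Q_k$ is respected. At speed $\sigma\varphi_k$, computing takes at most $\tau/(1+\varepsilon)$. This leaves time at least $\varepsilon\tau/2$ for transmission beforehand.

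For $0\le\beta<1/(1+\varepsilon)$, we have $1-\beta\ge\varepsilon/2$, and so

$$(1+\varepsilon)(1-2\delta-\beta)\ge1-\beta+\varepsilon^2/2-4\delta\ge1-\beta+\delta.$$

The scaled plan thus supplies device $k$ with at least $L_i$ of each head item and at least $(1-n_{k,f(i)}/n)L_i$ of each tail item. We may make all variables rational by rounding down on Routes 1, 3 and 4 and increasing Route 2. The added cost is arbitrarily small.

*Step 3: Coding.* For $\alpha>1$, a head item has $n+1$ *versions*. Version $b\in\{0,\dots,n\}$ consists of the inputs of the first $b$ blocks and the heads of the others. It has the same size as the item. Device $k$ needs version $n_{k,f}$. Tail items, and head items when $\alpha\le1$, have one version, namely the item itself.

Choose a symbol size dividing all plan variables and the sizes of all heads and tails. For large $\ell$, encode each version with a systematic Reed–Solomon code. Assign disjoint sets of parity symbols, of the prescribed sizes, to the variables involving that item.

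Routes 1 and 2 carry only the version needed by the device. Route 3 carries all versions. For Route 4, apply Lemma 1 to the pieces of all versions of all items in $S$, with

$$q=\frac1{(n+1)\gamma}.$$

The cache used is at most $|S|x^4_{U,S,\gamma}/\gamma$, as in the plan. Run the delivery twice, once for head items and once for tail items. The expected size transmitted over all routes is at most $2(n+1)$ times the cost of the plan.

A device obtains enough symbols to decode its version of the head item. It then computes its $n_{k,f}$ blocks, after which it knows all heads. If $\alpha>1$, the computed tails are systematic symbols of the tail item. Together with the parity symbols supplied by the plan, they determine the remaining tails. The device thus recovers the entire output and evaluates only its requested task.

*Step 4: Bandwidth.* Serve class $h$ at efficiency $2^{-h}$ during the first $\varepsilon\tau/2$ seconds. By (13),

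$$B_{\rm req}(\rho,\sigma)\le\frac2{\varepsilon\tau}\cdot2(n+1)\cdot42n^3N\sum_h2^hR_h\le\frac{672(n+1)n^3}\varepsilon NB.$$

Since $n\le11/\varepsilon^2$, taking the infimum over the original policy proves both parts. ∎
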